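\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\Goal}{Goal}
\DeclareMathOperator{\Next}{next}
\newcommand{\outcome}[2]{\langle #1 \rangle_{#2}}

\begin{document}

\title{Subgame Perfect Equilibria in Turn-Based Reachability Timed Games:\\
A Short Proof of EXPTIME-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SPEs in Reachability Timed Games: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Brihaye and Goeminne showed that the constrained existence problem for subgame
perfect equilibria (SPEs) is EXPTIME-complete in multiplayer turn-based timed
games with reachability objectives. We give a short proof of their theorem. Two
conditions on the region graph characterize the gain profiles of the SPEs of the
timed game itself, so that no equilibrium has to be transferred from one game to
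another. The only results used without proof are the region construction and
the EXPTIME-hardness of countdown games.

\keywords{turn-based timed games \and reachability objectives \and subgame
perfect equilibria \and constrained existence problem}
\end{abstract}

\section{Introduction}

\subsubsection*{Games.}
A system made of several agents with their own goals can be described as a
\emph{multiplayer game played on a graph}. A strategy profile is a \emph{Nash
equilibrium} (NE) if nobody gains by deviating alone. It is a \emph{subgame
perfect equilibrium} (SPE) if this remains true after every history, which rules
out threats that nobody would carry out. The \emph{constrained existence
problem} asks whether some SPE makes certain given players win and certain others
lose.

\subsubsection*{Timed games.}
When the graph is that of a \emph{timed automaton}~\cite{AD94}, a move consists
of a real delay and a transition, and the graph is uncountable. Brihaye and
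Goeminne~\cite[Theorem~3]{BG20} proved that the constrained existence problem
for SPEs is EXPTIME-complete in such games, when they are turn-based and all
objectives are reachability objectives.

\subsubsection*{Main contributions and organization of the paper.}
We give a simpler proof of this theorem, in the same model: the numbers of
players and clocks are part of the input, constants are written in binary,
strategies are pure, the arena has no deadlock, and Zeno plays are allowed.

The upper bound of~\cite{BG20} takes five steps:
\emph{(i)}~an SPE is made \emph{uniform}, that is, it is made to treat
region-equivalent histories alike;
\emph{(ii)}~SPEs are transferred to the region game and back;
\emph{(iii)}~they are transferred to an extended game;
\emph{(iv)}~the SPE outcomes of that game are characterized by an iterated
labeling, for which the reader is referred to the proof in~\cite{BBGRB19};
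\emph{(v)}~the labeling is computed, with a subroutine from~\cite{BBGR18}.

We replace steps \emph{(i)}--\emph{(iv)} by a single equivalence
(Proposition~\ref{prop:main}), and step \emph{(v)} by a deletion loop. Step
\emph{(i)}, the longest one in~\cite{BG20}, is needed there because an arbitrary
SPE does not induce a strategy profile on regions. It does, however, induce a
\emph{set of triples}
\[
(\text{current region},\ \text{players who have won},\
 \text{players who win in the end}),
\]
and it does no harm if equivalent histories contribute different triples. This
set satisfies two elementary conditions. Conversely, any set satisfying them
yields an SPE directly in the timed game.

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:reach}
proves the characterization and derives the algorithm.
Section~\ref{sec:timed} applies it to timed games. The lower bound uses the same
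idea as the sketch in~\cite{BG20}, and is proved in full in
Appendix~\ref{app:hard}. Steps \emph{(i)} and \emph{(ii)} are established
in~\cite{BG20} for general objectives. The theorem does not need this
generality, and we only treat reachability.

\subsubsection*{Related works.}
Apart from~\cite{BG20}, the closest work is that of Brihaye, Bruy\`ere, Goeminne
and Raskin on finite games~\cite{BBGR18}. Our two conditions correspond to
stability under their \emph{Adjust} and \emph{Remove} operations, and
Lemma~\ref{lem:step} is the one-shot deviation principle found there. Recording
the players who have already won is the idea behind the extended
game~\cite{BBGRB19,BG20}. Describing equilibrium payoffs by sets that support
themselves goes back to Abreu, Pearce and Stacchetti~\cite{APS90}, and the
deletion loop is in the style of Pratt's elimination method~\cite{Pratt79}.

Other approaches to SPEs use negotiation functions~\cite{BRB22}, or a zero-sum
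game in which a Prover announces payoffs to a
Challenger~\cite{Meunier16,BGMR26}. Like that of~\cite{BBGR18}, the resulting
algorithms concern finite arenas, so applying them to timed games still requires
steps \emph{(i)} and \emph{(ii)}. Our contribution is one argument that proves
both the abstraction and the algorithm correct. For NEs in timed games,
see~\cite{BBM10,Brenguier12}. The encoding of countdown games with two clocks
comes from~\cite{JLS08,JT07}, and is also used in~\cite{Brenguier12,BG20}.

\section{Preliminaries}
\label{sec:prelim}

\subsubsection*{Turn-based games.}
A \emph{reachability game} $(\mathcal{G},v_0)$ consists of:
\emph{(i)}~a directed graph $(V,E)$, possibly uncountable, in which every vertex
has a successor;
\emph{(ii)}~a finite set $\Pi$ of players, with an \emph{owner} in $\Pi$ for each
vertex;
\emph{(iii)}~a \emph{target set} $F_i\subseteq V$ for each $i\in\Pi$;
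\emph{(iv)}~an initial vertex $v_0$.
We omit the edge labels of~\cite{BG20}, on which neither strategies nor
objectives depend.

A \emph{history} is a finite path from $v_0$, and a \emph{play} is an infinite
one. The owner of a history is the owner of its last vertex. If $\pi$ is a
vertex, a history or a play, we let
\[
\Win(\pi)=\{i\in\Pi \mid \pi \text{ visits } F_i\}.
\]
The \emph{gain profile} of a play $\rho$ is the characteristic vector of
$\Win(\rho)$. We identify vectors in $\{0,1\}^{\Pi}$ with subsets of $\Pi$.

A \emph{strategy profile} $\sigma$ maps each history to a successor of its last
vertex. The \emph{strategy} of Player~$i$ is the restriction of $\sigma$ to the
histories that he owns. We write $\outcome{\sigma}{h}$ for the play that begins
with the history $h$ and then follows $\sigma$, and we let
$W_\sigma(h)=\Win(\outcome{\sigma}{h})$. Notice that
\[
\Win(h)\subseteq W_\sigma(h)=W_\sigma(h\,\sigma(h)).
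\]
The gain profile of $\sigma$ is $W_\sigma(v_0)$.

\subsubsection*{Subgame perfect equilibria.}
An \emph{$i$-deviation} from $\sigma$ is a profile that agrees with $\sigma$ on
all histories not owned by Player~$i$. The profile $\sigma$ is an \emph{SPE} if,
for every history $h$, player $i$ and $i$-deviation $\tau$, we have that
$i\notin W_\sigma(h)$ implies $i\notin W_\tau(h)$.

\subsubsection*{Bisimulations and quotients.}
An equivalence relation $\sim$ on $V$ is a \emph{compatible bisimulation} if,
whenever $u\sim v$:
\emph{(i)}~$u$ and $v$ have the same owner;
\emph{(ii)}~$\Win(u)=\Win(v)$;
\emph{(iii)}~every successor of $u$ is equivalent to a successor of $v$.
Each class $r$ then has a well-defined owner and set $\Win(r)$. We write $[v]$
for the class of $v$, and $[h]$ for the class of the last vertex of $h$.

The \emph{quotient} is the graph on the classes with an edge $r\to r'$ when some
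vertex of $r$ has a successor in $r'$. It comes with the owners, the sets
$\Win(r)$ and the initial class $[v_0]$. By~\emph{(iii)}, for every vertex $v$
and class $r'$,
\begin{equation}\label{eq:bisim}
[v]\to r' \iff v \text{ has a successor in } r'.
\end{equation}

\subsubsection*{Studied problem.}
We consider the following decision problem.

\begin{definition}[Constrained existence problem]
Given $(\mathcal{G},v_0)$ and $x,y\subseteq\Pi$, decide whether some SPE
$\sigma$ satisfies $x\subseteq W_\sigma(v_0)\subseteq y$.
\end{definition}

\section{SPEs in reachability games}
\label{sec:reach}

This section proves the following result, which does not involve clocks.

\begin{theorem}\label{thm:algo}
Let $(\mathcal{G},v_0)$ be a reachability game with a compatible bisimulation
that has a finite number $m$ of classes. From the quotient, one can compute the
set of gain profiles of the SPEs of $(\mathcal{G},v_0)$ in time polynomial in
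$m\cdot 4^{|\Pi|}$.
\end{theorem}

We fix such a game and bisimulation. We first characterize the gain profiles of
SPEs, and then turn the characterization into an algorithm.

\subsection{Characterization of the gain profiles}

It is known that deviations of a single step suffice for reachability
objectives~\cite[Propositions~7 and~9]{BBGR18}. We include a proof, valid for
infinite graphs.

\begin{lemma}\label{lem:step}
A profile $\sigma$ is an SPE if and only if, for all histories $h$ and $hv$, the
owner $i$ of $h$ satisfies
\begin{equation}\label{eq:step}
i\notin W_\sigma(h)\implies i\notin W_\sigma(hv).
\end{equation}
\end{lemma}

\begin{proof}
If $\sigma$ is an SPE, we get \eqref{eq:step} from the $i$-deviation that moves
to $v$ at $h$ and agrees with $\sigma$ elsewhere.

Conversely, assume \eqref{eq:step}. Take any history $h$, any
$i\notin W_\sigma(h)$ and any $i$-deviation $\tau$. Let $h=h_0,h_1,\dots$ be the
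successive prefixes of $\outcome{\tau}{h}$ from $h$ on. By induction,
$i\notin W_\sigma(h_k)$ for all $k$: if $i$ owns $h_k$ we apply \eqref{eq:step},
and otherwise $h_{k+1}=h_k\,\sigma(h_k)$. Hence $i\notin\Win(h_k)$ for all $k$,
that is, $i\notin W_\tau(h)$.\qed
\end{proof}

A \emph{claim} is a triple $(r,I,W)$, where $r$ is a class and
$I,W\subseteq\Pi$. It reads: the play is in $r$, the players of $I$ have won so
far, and the final set of winners will be $W$. The claim is \emph{fulfilled} if
$I=W$. Claims form a finite graph, with edges
\[
(r,I,W)\leadsto (r',\,I\cup\Win(r'),\,W)\qquad\text{for } r\to r'.
\]
The next definition asks that each claim can be fulfilled, and that each
deviation can be deterred by another claim.

\begin{definition}[Credible set]
A set $X$ of claims is \emph{credible} if every $c=(r,I,W)\in X$ satisfies the
following conditions, where $i$ is the owner of $r$.
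\begin{description}
\item[(C1)] Some path with at least one edge, all of whose claims are in $X$,
leads from $c$ to a fulfilled claim.
\item[(C2)] For each edge $r\to r'$, there is a claim
$(r',I\cup\Win(r'),W')\in X$ such that $i\notin W$ implies $i\notin W'$.
\end{description}
\end{definition}

\begin{proposition}\label{prop:main}
The game $(\mathcal{G},v_0)$ has an SPE with gain profile $W$ if and only if the
claim $([v_0],\Win(v_0),W)$ belongs to a credible set.
\end{proposition}

\begin{proof}
\emph{From an SPE to a credible set.}
Let $\sigma$ be an SPE with gain profile $W$. Let $X$ be the set of the claims
\[
c(h)=([h],\Win(h),W_\sigma(h)),
\]
where $h$ ranges over all histories. It contains
$c(v_0)=([v_0],\Win(v_0),W)$. We check both conditions for each $c(h)$.

We have $c(g)\leadsto c(g\,\sigma(g))$ for every history $g$, so the prefixes of
$\outcome{\sigma}{h}$ from $h$ on trace an infinite path in $X$. As $\Pi$ is
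finite, every long enough prefix $g$ satisfies
$\Win(g)=W_\sigma(h)=W_\sigma(g)$. This gives (C1). If $[h]\to r'$, then
by~\eqref{eq:bisim} there is a history $hv$ with $v\in r'$. By
Lemma~\ref{lem:step}, the claim $c(hv)$ is as required in (C2).

\medskip\noindent
\emph{From a credible set to an SPE.}
Let $X$ be a credible set that contains $c_0=([v_0],\Win(v_0),W)$. For each
$c\in X$, fix a shortest path as in (C1), and let $\Next(c)\in X$ be its second
claim. If $\Next(c)$ is not fulfilled, its own path is strictly shorter than
that of $c$. Hence each sequence $c,\Next(c),\Next^2(c),\dots$ meets fulfilled
claims infinitely often.

By induction on the length of $h$, we define the move $\sigma(h)$ and a claim of
the form
\[
c(h)=([h],\Win(h),P(h))\in X,
\]
starting from $c(v_0)=c_0$. Given $c(h)$, let $r$ be the first component of
$\Next(c(h))$. Since $[h]\to r$, by~\eqref{eq:bisim} we can choose the move
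$\sigma(h)$ in $r$. For each history $hv$, let
\[
c(hv)=\begin{cases}
\Next(c(h)) & \text{if } v\in r,\\
\text{a claim given by (C2) for $c(h)$ and the edge $[h]\to[v]$}
 & \text{otherwise.}
\end{cases}
\]
In both cases $c(hv)$ has the required form, and the owner $i$ of $h$ satisfies
\begin{equation}\label{eq:promise}
i\notin P(h)\implies i\notin P(hv).
\end{equation}

Now fix a history $h$. The prefixes of $\outcome{\sigma}{h}$ from $h$ on carry
the claims $c(h),\Next(c(h)),\Next^2(c(h)),\dots$ All of these have third
component $P(h)$, and they are fulfilled infinitely often. So $\Win(g)=P(h)$ for
arbitrarily long prefixes $g$, which means that $W_\sigma(h)=P(h)$. Thus
\eqref{eq:promise} is exactly \eqref{eq:step}. By Lemma~\ref{lem:step}, $\sigma$
is an SPE, and its gain profile is $P(v_0)=W$.\qed
\end{proof}

\subsection{Complexity results}

\begin{proof}[of Theorem~\ref{thm:algo}]
Start with the set $X$ of all $N=m\cdot4^{|\Pi|}$ claims. As long as some claim
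of $X$ violates (C1) or (C2) with respect to the current $X$, delete it. The
final set $X^*$ is credible. Moreover, a claim that satisfies (C1) and (C2) with
respect to a set also does so with respect to any larger set. So if a credible
set is contained in $X$ before a deletion, it still is afterwards. Hence $X^*$
contains every credible set. By Proposition~\ref{prop:main}, the gain profiles of
SPEs are the sets $W$ such that $([v_0],\Win(v_0),W)\in X^*$.

There are at most $N$ deletions. Testing (C1) is a search in a graph with at most
$N$ vertices, and (C2) is tested by inspection. The total time is therefore
polynomial in $N$.\qed
\end{proof}

\section{Application to timed games}
\label{sec:timed}

We recall the model and the region construction, and then conclude.

\subsection{Timed automata and timed games}

Let $C$ be a finite set of \emph{clocks}. A \emph{valuation} is a map
$\nu:C\to\mathbb{R}_{\geq0}$. A \emph{guard} is a conjunction of constraints
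$z\diamond a$, where $z\in C$, ${\diamond}\in\{<,\leq,=,\geq,>\}$, and
$a\in\mathbb{N}$ is written in binary. A \emph{timed automaton} has a finite set
$L$ of locations, an initial location $\ell_0$, and finitely many transitions
$(\ell,\gamma,Y,\ell')$, where $\gamma$ is a guard and $Y\subseteq C$.

\begin{definition}[Reachability timed game]
Consider a timed automaton together with a finite set $\Pi$ of players, an owner
for each location, and a set $\Goal_i\subseteq L$ for each $i\in\Pi$. The
associated \emph{reachability timed game} is as follows:
\emph{(i)}~the vertices are the pairs $(\ell,\nu)$, owned by the owner of $\ell$;
\emph{(ii)}~for each transition $(\ell,\gamma,Y,\ell')$ and each delay $d\geq0$
such that $\nu+d$ satisfies $\gamma$, there is an edge from $(\ell,\nu)$ to
$(\ell',\nu')$, where $\nu'$ is $\nu+d$ with the clocks of $Y$ reset to $0$;
\emph{(iii)}~$F_i=\{(\ell,\nu)\mid\ell\in\Goal_i\}$;
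\emph{(iv)}~$v_0=(\ell_0,\mathbf{0})$.
\end{definition}

As in~\cite{BG20}, every vertex is required to have a successor. The input of the
decision problem is the automaton with its owners and goals, together with $x$
and $y$.

\subsection{Regions}

We need the following standard properties of the region equivalence.

\begin{lemma}[\cite{AD94}]\label{lem:regions}
Take a timed automaton with $k$ clocks whose constants are at most
$M\in\mathbb{N}$. There is an equivalence $\approx$ on its vertices, with at most
$|L|\cdot k!\cdot2^k\cdot(2M+2)^k$ classes, such that whenever $u\approx v$:
\emph{(i)}~$u$ and $v$ have the same location and satisfy the same guards with
constants at most $M$;
\emph{(ii)}~every successor of $u$ is equivalent to a successor of $v$.
The quotient graph can be built in time exponential in the size of the automaton
and the binary length of $M$.
\end{lemma}

\subsection{Complexity results}

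\begin{theorem}[\cite{BG20}]\label{thm:main}
For SPEs in reachability timed games, the constrained existence problem is
EXPTIME-complete. Hardness already holds with two players and two clocks.
\end{theorem}

\begin{proof}
Let $M$ be the largest constant of the automaton. Owners and target sets depend
only on locations, so $\approx$ is a compatible bisimulation. We build its
quotient by Lemma~\ref{lem:regions}, compute the gain profiles of SPEs by
Theorem~\ref{thm:algo}, and check whether one of them lies between $x$ and $y$.
Both the number $m$ of classes and $4^{|\Pi|}$ are at most exponential in the
size of the input, and hence so is the running time. Hardness is proved in
Appendix~\ref{app:hard}.\qed
\end{proof}

\subsection{Uniform equilibria and time-bounded reachability}

We end with two by-products of the proof.

\paragraph{Uniform equilibria.}
In the proof of Proposition~\ref{prop:main}, fix the claim given by (C2) once for
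each claim and each edge of the quotient. Then $c(h)$, and so the class of
$\sigma(h)$, depends only on the sequence of classes along $h$. Thus, in a
reachability timed game, the gain profile of any SPE is also that of a uniform
SPE. This case of~\cite[Proposition~1]{BG20} is obtained here as a consequence.

\paragraph{Time-bounded reachability.}
Suppose that Player~$i$ must enter $\Goal_i$ by time $B_i\in\mathbb{N}$, given in
binary. A route to the decidability of this variant is outlined
in~\cite[Section~5.4]{BG20}. To model it, add a clock $z$ that is never reset and
let $F_i=\{(\ell,\nu)\mid \ell\in\Goal_i,\ \nu(z)\leq B_i\}$. If $M$ is the
maximum of the constants and of the $B_i$, then $\approx$ is again compatible. By
Theorem~\ref{thm:algo}, the constrained existence problem for this variant is in
EXPTIME.

\appendix

\section{Proof of the lower bound of Theorem~\ref{thm:main}}
\label{app:hard}

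A \emph{countdown game} consists of a finite set $S$, a finite set
$\Delta\subseteq S\times\mathbb{N}_{>0}\times S$ and an initial configuration
$(s_0,K)\in S\times\mathbb{N}$, with numbers in binary. In configuration $(s,k)$,
Player~1 names some $d\leq k$ for which $\Delta$ contains a triple $(s,d,s')$.
Player~2 selects one such triple, and the game continues from $(s',k-d)$. When
Player~1 has no move, he wins if $k=0$, and Player~2 wins otherwise. Deciding
which player has a winning strategy is
EXPTIME-complete~\cite[Theorem~4.5]{JLS08}.

\subsubsection*{Construction.}
We use two clocks $z$ and $t$. Player~2 owns a location $\ell_{s,d}$ for each
pair $(s,d)$ that begins a triple of $\Delta$. Player~1 owns the locations
$s\in S$ and two sinks $w_1$ and $w_2$. The initial location is $s_0$, and
$\Goal_i=\{w_i\}$. The transitions are:
\begin{enumerate}
\item for each $(s,d,s')\in\Delta$, one from $s$ to $\ell_{s,d}$ with guard
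$z=d\wedge t\leq K$ that resets $z$, and one from $\ell_{s,d}$ to $s'$ with guard
$z=0$;
\item one from each $s\in S$ to $w_1$, with guard $z=0\wedge t=K$;
\item one from each $s\in S$ to $w_2$ and one from each $\ell_{s,d}$ to $w_1$
(the owner \emph{resigns}), and a loop on each sink, all with guard $z\geq0$.
\end{enumerate}
There are no other resets. Thanks to item~3, every vertex has a successor. We set
$x=y=\{1\}$. The construction takes polynomial time.

\subsubsection*{Correctness.}
Represent $(s,k)$ by the vertex with location $s$, $z=0$ and $t=K-k$. From there,
item~1 allows exactly the rounds of the countdown game, and item~2 is available
if and only if $k=0$. The timed game is thus the countdown game with an option to
resign. Every play enters exactly one sink, and does so within $2K+1$ moves. The
player $j$ who wins the countdown game can force a visit to $w_j$. Therefore
every SPE has gain profile $\{j\}$, since otherwise Player~$j$ would deviate.

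It remains to see that an SPE exists, which we do by backward induction. Define
$\sigma$ arbitrarily on the histories with at least $2K+1$ moves, where the
winner is already known. Treat the other histories $h$ by decreasing length: the
owner $i$ moves to a vertex $v$ with $i\in W_\sigma(hv)$ if there is one, and
arbitrarily otherwise. Then \eqref{eq:step} holds, so $\sigma$ is an SPE by
Lemma~\ref{lem:step}.

Hence an SPE with gain profile $\{1\}$ exists if and only if Player~1 wins the
countdown game.\qed

\end{document}
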